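\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Optimal Rate of\\ Private Contiguous-Block Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Private Contiguous-Block Retrieval (PCBR)}, each of $N\geq 2$ non-colluding servers holds the same $K$ messages, and a user downloads $D$ consecutive ones without letting any server learn which. Issa and Heidarzadeh determined the optimal rate of balanced $\{0,1\}$-linear schemes for this problem. We give a short, self-contained proof of their theorem. With the message indices written in rows of length $D$, the optimal download is a sum over the resulting array. The converse adds it up by rows, and the scheme adds it up by columns. The scheme is a single formula, and its query is a one-time pad of the demand. It needs no parameter regimes, random permutations, or assignment of side information. We also reprove their subpacketization bounds. The upper bound uses a second short construction. The lower bound assumes, as the original proof implicitly does, that the combinations returned by a server are linearly independent.
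\end{abstract}

\section{Introduction}
This paper concerns the \emph{Private Contiguous-Block Retrieval (PCBR)} problem of Issa and Heidarzadeh~\cite{PCBR}. There are $N\geq2$ non-colluding servers, each with a copy of $K$ messages. A user needs $D$ messages with consecutive indices and must keep the position of this block secret from every server. The problem lies between single-message Private Information Retrieval (PIR)~\cite{CGKS,SJ,SJ2,TSC} and multi-message PIR~\cite{BU}, in which any $D$ messages may be requested.

The main theorem of~\cite{PCBR} gives the optimal rate of \emph{balanced $\{0,1\}$-linear} schemes, in which servers only add subpackets and all carry the same communication load. Its converse is imported from a general bound for structured demand families~\cite{PSSR}. Its scheme splits the messages into two families of blocks, prescribes how many sums of each support to download, and assigns subpacket indices in order of sum size. The analysis then counts sums and side information for each family. The cases $D\mid K$, $D\nmid K$, and $D>K/2$ are evaluated separately. We know of no other proof.

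We prove the theorem for all parameters at once. The user masks the indicator vector of the demand with a uniform vector modulo $N$, and each server answers by formula~\eqref{eq:answer} below. Privacy holds because each query is uniform. Each subpacket is decoded by one subtraction. The rate is found by counting the sums that are \emph{empty}, so supports are never enumerated. The converse is proved directly in one four-line entropy calculation.

This scheme uses $(N-1)N^{\lceil K/D\rceil}$ subpackets per message. The second theorem of~\cite{PCBR} says that $N^{\lceil K/D\rceil}$ suffice, and it gives a lower bound for schemes whose answers consist of linearly independent combinations. We include short proofs of both statements.

Our proofs invoke no earlier retrieval result, but they use earlier ideas. The sums in~\cite{PCBR} already stay within residue classes modulo $D$, and it is noted there that each sum therefore contains at most one demand message. Shifting a random query at the desired coordinate goes back to Chor \emph{et al.}~\cite{CGKS}. Queries modulo $N$ with a dummy zero subpacket are due to Tian, Sun, and Chen~\cite{TSC}, whose code has answers of varying length. We make the length constant by letting the dummy positions run through all possibilities, in the spirit of their symmetrization. The converse is the recursion of Sun and Jafar~\cite{SJ}, also used in~\cite{BU,CWJ,PSSR}. Our contribution is to combine these ideas so that the combinatorial analysis of~\cite{PCBR} is no longer needed for the rate theorem.

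\section{Problem Setup}
We write $[i:j]=\{i,\dots,j\}$, and $\mathbb{Z}_N$ for the integers modulo $N$. Random variables are set in bold. The finite field $\mathbb{F}_q$ is arbitrary, and logarithms have base $q$.

The model is that of~\cite{PCBR}. Let $N\geq2$ and $2\leq D\leq K-1$. Every server stores the messages $\mathbf{X}_1,\dots,\mathbf{X}_K$, which are independent and uniform on $\mathbb{F}_q^L$. The $L$ coordinates of a message are its \emph{subpackets}, and $L$ is the \emph{subpacketization level}. For $\mathrm{U}\subseteq[1:K]$, let $\mathbf{X}_{\mathrm{U}}=(\mathbf{X}_i)_{i\in\mathrm{U}}$.

The \emph{candidate sets} are the intervals $[j:j+D-1]\subseteq[1:K]$. The demand $\mathbf{W}$ is a random candidate set, independent of the messages, and each candidate has positive probability. Given $\mathbf{W}=\mathrm{W}$, the user draws queries $\mathbf{Q}=(\mathbf{Q}_1,\dots,\mathbf{Q}_N)$ independently of the messages. Server $n$ receives $\mathbf{Q}_n$ and returns a function $\mathbf{A}_n$ of $\mathbf{Q}_n$ and the messages. With $\mathbf{A}=(\mathbf{A}_1,\dots,\mathbf{A}_N)$, a scheme must satisfy \emph{correctness},
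\begin{equation}\label{eq:correct}
H(\mathbf{X}_{\mathrm{W}}\mid \mathbf{Q},\mathbf{A},\mathbf{W}=\mathrm{W})=0\quad\text{for all }\mathrm{W},
\end{equation}
and \emph{privacy},
\begin{equation}\label{eq:private}
I(\mathbf{W};\mathbf{Q}_n,\mathbf{A}_n,\mathbf{X}_{[1:K]})=0\quad\text{for all }n.
\end{equation}
Its \emph{rate} is $DL/\sum_{n=1}^{N}H(\mathbf{A}_n\mid\mathbf{Q}_n)$.

A scheme is \emph{balanced $\{0,1\}$-linear} if the queries have equal length and every server returns the same number $T$ of linear combinations of subpackets, with coefficients in $\{0,1\}$. In~\cite{PCBR}, the number $T$ is identified with $H(\mathbf{A}_n\mid\mathbf{Q}_n)$. We make this convention explicit: the combinations returned by any one server are linearly independent. The rate is then $DL/(NT)$.

\section{Main results}
We state the two theorems of~\cite{PCBR} and then describe the array on which all of our proofs rest. Put
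\[
f\coloneqq\lfloor K/D\rfloor,\quad g\coloneqq\lceil K/D\rceil,\quad M\coloneqq K-D(g-1).
\]

\begin{theorem}\label{thm:rate}
Let $N\geq2$ and $2\leq D\leq K-1$. Over every finite field, some balanced $\{0,1\}$-linear PCBR scheme has rate
\begin{equation}\label{eq:R}
R\coloneqq\frac{DN^{f}}{DN(N^{f}-1)/(N-1)+K-Df},
\end{equation}
and no PCBR scheme, linear or not, has a higher rate.
\end{theorem}

\begin{theorem}\label{thm:sub}
For the same parameters, consider balanced $\{0,1\}$-linear schemes of rate $R$, with linearly independent combinations at each server. Their least subpacketization level lies between
\begin{equation}\label{eq:Lstar}
L_*\coloneqq\frac{N^{g}}{\gcd\bigl(N^{g},\,D(N^{g}-1)/(N-1)+K-Dg\bigr)}
\end{equation}
and $L^*\coloneqq N^{g}$. If $\gcd(N,M)=1$, then $L_*=L^*$.
\end{theorem}

Write $1,\dots,K$ in rows of length $D$, so that $i$ lies in row $r(i)\coloneqq\lceil i/D\rceil$. Call the rows $\mathrm{B}_1,\dots,\mathrm{B}_g$; the last has $M$ entries. The columns are the residue classes modulo $D$, and a column $\mathrm{C}$ has one entry in each of the rows $1,\dots,|\mathrm{C}|$. We need two facts about intervals.
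\begin{itemize}
\item[(R)] \emph{Every row is contained in a candidate set}, since it consists of at most $D$ consecutive indices.
\item[(C)] \emph{Every candidate set meets every column exactly once}, since $D$ consecutive integers represent each residue once.
\end{itemize}

Give index $i$ the weight $N^{-r(i)}$, and let $\lambda$ be the total weight. Summing by rows and comparing with~\eqref{eq:R} gives
\begin{equation}\label{eq:rows}
\lambda=\sum_{l=1}^{g}\frac{|\mathrm{B}_l|}{N^{l}}
=\sum_{l=1}^{f}\frac{D}{N^{l}}+\frac{K-Df}{N^{f+1}}=\frac{D}{NR}.
\end{equation}
Summing by columns gives
\begin{equation}\label{eq:cols}
\lambda=\sum_{\mathrm{C}}\frac{1-N^{-|\mathrm{C}|}}{N-1}.
\end{equation}
Thus Theorem~\ref{thm:rate} says that the optimal download per server is $L\lambda$. The converse will follow from (R) and~\eqref{eq:rows}, and achievability from (C) and~\eqref{eq:cols}.

\section{Converse Proofs}
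This section shows that the rate is at most $R$ and that the subpacketization level in Theorem~\ref{thm:sub} is at least $L_*$.

\subsection{Upper Bounding the Achievable Rate}
Take any scheme. For $l\in[0:g]$, let $\mathbf{Y}_l$ consist of the messages in the first $l$ rows, and put
\[
h_l\coloneqq\frac1N\sum_{n=1}^{N}H(\mathbf{A}_n\mid\mathbf{Q}_n,\mathbf{Y}_l).
\]
By~\eqref{eq:private}, these numbers do not change when we condition on a value of $\mathbf{W}$. Fix $l\in[1:g]$, and use (R) to condition on a demand that contains $\mathrm{B}_l$. Under this conditioning,
\begin{align*}
Nh_{l-1}&\geq H(\mathbf{A}\mid\mathbf{Q},\mathbf{Y}_{l-1})\\
&=H(\mathbf{X}_{\mathrm{B}_l},\mathbf{A}\mid\mathbf{Q},\mathbf{Y}_{l-1})\\
&=|\mathrm{B}_l|L+H(\mathbf{A}\mid\mathbf{Q},\mathbf{Y}_{l})\\
&\geq|\mathrm{B}_l|L+h_l.
\end{align*}
The first line holds because entropy is subadditive and conditioning does not increase it. The second is~\eqref{eq:correct}. The third is the chain rule, as $\mathbf{X}_{\mathrm{B}_l}$ is independent of $(\mathbf{Q},\mathbf{Y}_{l-1})$. For the fourth, average over $n$ the relation
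\[
H(\mathbf{A}\mid\mathbf{Q},\mathbf{Y}_l)\geq H(\mathbf{A}_n\mid\mathbf{Q},\mathbf{Y}_l)=H(\mathbf{A}_n\mid\mathbf{Q}_n,\mathbf{Y}_l).
\]
The equality here holds because $\mathbf{A}_n$ is a function of $\mathbf{Q}_n$ and the messages, and the messages are independent of $\mathbf{Q}$.

Divide the $l$-th inequality by $N^l$ and sum over $l$. The sum telescopes, and $h_g\geq0$, so~\eqref{eq:rows} gives $h_0\geq L\lambda$. Hence the rate $DL/(Nh_0)$ is at most $R$.

\subsection{Lower Bounding the Subpacketization Level}
As in~\cite{PCBR}, we use integrality. A full array with $g$ rows would have $Dg-K$ more entries, each of weight $N^{-g}$. Hence
\[
P\coloneqq N^{g}\lambda=D(N^{g}-1)/(N-1)+K-Dg.
\]
A scheme of rate $R$ has $T=L\lambda=LP/N^{g}$. Since $T$ is an integer, $L$ is a multiple of $N^{g}/\gcd(N^{g},P)=L_*$. Moreover, $P=\sum_i N^{g-r(i)}\equiv M\pmod N$. So $\gcd(N,M)=1$ implies $L_*=N^{g}$.

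\section{Achievability Proofs}
Sections~\ref{sec:scheme}--\ref{sec:privacy} finish the proof of Theorem~\ref{thm:rate}. Section~\ref{sec:sub} is needed only for Theorem~\ref{thm:sub}.

\subsection{Achievable Scheme}\label{sec:scheme}
Let $L=(N-1)N^{g}$. Label the subpackets of message $i$, in any fixed public way, as
\[
\mathrm{X}_i(u,s),\qquad u\in\mathbb{Z}_N^{g},\quad s\in\mathbb{Z}_N\setminus\{u_{r(i)}\}.
\]
For the missing label, define the \emph{dummy} $\mathrm{X}_i(u,u_{r(i)})\coloneqq0$.

Let $1_{\mathrm{W}}\in\mathbb{Z}_N^{K}$ be the indicator vector of the demand. The user draws $\mathbf{z}$ uniformly from $\mathbb{Z}_N^{K}$ and sends server $n$ the query
\begin{equation}\label{eq:query}
\mathbf{Q}_n=\mathbf{z}+n\cdot1_{\mathrm{W}}.
\end{equation}
A server that receives $y\in\mathbb{Z}_N^{K}$ forms the sum
\begin{equation}\label{eq:answer}
\sum_{i\in\mathrm{C}}\mathrm{X}_i(u,y_i)
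\end{equation}
for each column $\mathrm{C}$ and each $u\in\mathbb{Z}_N^{g}$. It returns these sums in a fixed order, skipping the \emph{empty} ones, whose terms are all dummies. The user knows from $y$ which sums were skipped, and that they equal $0$.

\subsection{Proof of Achievable Rate}
The sum~\eqref{eq:answer} is empty exactly when $u_{r(i)}=y_i$ for all $i\in\mathrm{C}$. This fixes $|\mathrm{C}|$ coordinates of $u$. So, whatever its query, every server returns
\[
T=\sum_{\mathrm{C}}\bigl(N^{g}-N^{g-|\mathrm{C}|}\bigr)=L\lambda
\]
sums, by~\eqref{eq:cols}. They are linearly independent, because they are sums over disjoint non-empty sets of subpackets. All queries have length $K$. The scheme is therefore balanced $\{0,1\}$-linear, and its rate is $D/(N\lambda)=R$.

\subsection{Proof of Correctness}
Fix $j\in\mathrm{W}$ and $u\in\mathbb{Z}_N^{g}$, and let $\mathrm{C}$ be the column of $j$. By (C), the sum that server $n$ forms for $(\mathrm{C},u)$ is
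\[
\mathrm{X}_j(u,z_j+n)+\sum_{i\in\mathrm{C}\setminus\{j\}}\mathrm{X}_i(u,z_i).
\]
The second term does not depend on $n$. As $n$ varies, $z_j+n$ runs through $\mathbb{Z}_N$, so at one server the first term is the dummy. Subtracting that server's sum from the others yields $\mathrm{X}_j(u,s)$ for every $s$.

\subsection{Proof of Privacy}\label{sec:privacy}
For every demand, the query~\eqref{eq:query} is uniform on $\mathbb{Z}_N^{K}$ and independent of the messages. The answer is a fixed function of the query and the messages, so~\eqref{eq:private} holds. This proves Theorem~\ref{thm:rate}.\hfill$\square$

\begin{remark}
The linear independence convention does not affect Theorem~\ref{thm:rate}, whose converse covers all schemes. The lower bound in Theorem~\ref{thm:sub} does need it. Indeed, keep a single value of $u$ above, and transmit empty sums as zeros. Then $L=N-1$, every answer has $D$ symbols, and $H(\mathbf{A}_n\mid\mathbf{Q}_n)=\sum_{\mathrm{C}}(1-N^{-|\mathrm{C}|})=L\lambda$. The rate, measured by entropy, is still $R$.
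\end{remark}

\subsection{Upper Bounding the Subpacketization Level}\label{sec:sub}
For $N=2$, the scheme above already has $L=N^{g}$. To reach this level for all $N$, we run the Sun--Jafar scheme~\cite{SJ} on each column. This is in essence the construction of~\cite{PCBR}. We describe it so that each piece of side information is created together with the sums that use it, which removes the need to match them afterwards.

Let $L=N^{g}$. The user privately shuffles the subpackets of each message, uniformly and independently. A \emph{fresh} subpacket is the next unused one in the shuffled order. For a column $\mathrm{C}$ and a non-empty $\mathrm{U}\subseteq\mathrm{C}$, put
\begin{equation}\label{eq:TU}
T_{\mathrm{U}}\coloneqq LN^{-|\mathrm{C}|}(N-1)^{|\mathrm{U}|-1}.
\end{equation}
By the binomial theorem, for each $i\in\mathrm{C}$,
\begin{equation}\label{eq:binom}
\sum_{\mathrm{U}\ni i}T_{\mathrm{U}}=\frac LN,
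\qquad
\sum_{\mathrm{U}}T_{\mathrm{U}}=L\,\frac{1-N^{-|\mathrm{C}|}}{N-1}.
\end{equation}
For each column $\mathrm{C}$, with $\mathrm{C}\cap\mathrm{W}=\{j\}$, the user makes the following requests.
\begin{enumerate}
\item Ask each server for $T_{\{j\}}$ fresh subpackets of $\mathrm{X}_j$.
\item For each server $n$ and each non-empty $\mathrm{V}\subseteq\mathrm{C}\setminus\{j\}$, do the following $T_{\mathrm{V}}$ times. Let $S$ be the sum of one fresh subpacket from each message in $\mathrm{V}$. Ask server $n$ for $S$, and ask each other server for $S$ plus its own fresh subpacket of $\mathrm{X}_j$.
\end{enumerate}
Each query lists its sums in a fixed order of their supports, where the support of a sum is the set of messages in it. Ties are broken by order of creation.

\emph{Rate.} Since $(N-1)T_{\mathrm{V}}=T_{\mathrm{V}\cup\{j\}}$, each server is asked for exactly $T_{\mathrm{U}}$ sums of each support $\mathrm{U}$, whatever the demand. No subpacket occurs twice in one query, so these sums are linearly independent. By~\eqref{eq:binom} and~\eqref{eq:cols}, there are $L\lambda$ of them. The scheme is thus balanced and has rate $R$.

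\emph{Correctness.} By~\eqref{eq:binom}, each message occurs $L$ times in the $N$ queries together, so fresh subpackets never run out. Every occurrence of $\mathrm{X}_j$ is fresh, so all $L$ of its subpackets occur. Each arrives alone or added to a sum $S$ that is also downloaded.

\emph{Privacy.} A server sees a list of supports that does not depend on the demand. Because of the shuffles, the $L/N$ places of each message in this list hold a uniformly random sequence of distinct indices, independently across messages. So its query has the same distribution for every demand. This proves Theorem~\ref{thm:sub}.\hfill$\square$

\section{An Illustrative Example}
We run the scheme of Section~\ref{sec:scheme} with $N=2$, $K=5$, and $D=2$, the parameters of the example in~\cite{PCBR}. Call the messages $a,b,c,d,e$. The array and its weights are
\[
\begin{pmatrix}a&b\\ c&d\\ e&\end{pmatrix},
\qquad
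\begin{pmatrix}1/2&1/2\\ 1/4&1/4\\ 1/8&\end{pmatrix}.
\]
Hence $g=3$, $L=8$, and $\lambda=13/8$. Each $u\in\mathbb{Z}_2^{3}$ labels one subpacket of each message. That subpacket of message $i$ enters~\eqref{eq:answer} exactly when $y_i\neq u_{r(i)}$.

Let the demand be $\mathrm{W}=\{2,3\}$, that is, $b$ and $c$, and suppose that $z=0$ is drawn. Server~1 receives $(0,1,1,0,0)$ and Server~2 receives $(0,0,0,0,0)$. Table~\ref{tab:ex} shows their answers.

\begin{table}[t]
\renewcommand{\arraystretch}{1.1}
\centering
\caption{Answers for $\mathrm{W}=\{2,3\}$ and $z=0$. Each letter stands for the subpacket labeled $u$, and a dash is an empty sum.}
\label{tab:ex}
\begin{tabular}{|c||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{Column $\{1,3,5\}$} & \multicolumn{2}{c|}{Column $\{2,4\}$}\\
\hline
$u$ & Server 1 & Server 2 & Server 1 & Server 2\\
\hline\hline
$000$ & $c$ & -- & $b$ & --\\
$001$ & $c+e$ & $e$ & $b$ & --\\
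$010$ & -- & $c$ & $b+d$ & $d$\\
$011$ & $e$ & $c+e$ & $b+d$ & $d$\\
$100$ & $a+c$ & $a$ & -- & $b$\\
$101$ & $a+c+e$ & $a+e$ & -- & $b$\\
$110$ & $a$ & $a+c$ & $d$ & $b+d$\\
$111$ & $a+e$ & $a+c+e$ & $d$ & $b+d$\\
\hline
\end{tabular}
\end{table}

In every line, the two answers for column $\{1,3,5\}$ differ by $c$, and those for column $\{2,4\}$ differ by $b$. The user therefore recovers all $16$ demand subpackets. Each server skips three of its $16$ sums and returns $13=L\lambda$ symbols. The rate is $16/26=8/13$, in agreement with~\eqref{eq:R}.

\end{document}
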